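# Linear and Subpolynomial Iteration Bounds for an Active-Set Method in $L^1$-Denoising of Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the basic active-set method of Kärkkäinen, Kunisch and Majava for image denoising with $L^1$-fitting and $H_0^1$-regularization, with its reduced problems solved exactly. The known convergence theorem gives finite termination by counting the $2^n$ active sets of an image with $n$ pixels. We sharpen it in two ways. First, if the stiffness matrix is a Stieltjes matrix, the minimizer is reached within $n+1$ iterations, and this bound is attained for every irreducible matrix of that class. Second, noise removes the worst case. Let the grid be the uniform one on the unit square, let $\beta$ be the regularization parameter, and let the data $z$ be an arbitrary image plus independent noise with densities bounded by $\rho$. Then, with probability at least $1-2n^{-8}$, the exact minimizer is reached from every initialization within $O\big((1+\rho/\beta)\,2^{4\sqrt{\log_2 n}}\ln(2+\rho\|z\|_\infty)\big)$ iterations.

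*AMS Subject Classifications:* 68U10, 90C30, 68Q25.

*Keywords:* Denoising, non-smooth fitting, active-set methods, M-matrices, smoothed analysis.

## 1. Introduction

An observed image is commonly modelled as

$$z=z^*+\eta, \tag{1}$$

with a true image $z^*$ and random noise $\eta$. If $z^*$ is smooth and $\eta$ contains outliers, a suitable reconstruction is the solution of

$$\min_{u\in H_0^1(\Omega)}\int_\Omega\Big[\frac\beta2|\nabla u|^2+|u-z|\Big]dx,\qquad \beta>0. \tag{2}$$

For the discretization of (2) with $n$ unknowns, Kärkkäinen, Kunisch and Majava [12] proposed an active-set method. Each iteration selects the pixels at which $u=z$ is imposed and minimizes over the remaining ones. Their main theorem [12, Theorem 3.1] states that the method converges: the cost decreases strictly, and there are only finitely many active sets. This argument gives an iteration bound of order $2^n$. In their experiments with an inexact implementation, however, the number of outer iterations fell from 23 to 7 as $n$ grew from about $4\cdot10^3$ to $10^6$ [12, Table 1].

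More is known for related methods. For unilateral obstacle problems with an M-matrix, active-set methods need at most about $n$ steps [4], [5], and this order is sharp [16]. In [15], it is shown that the primal-dual active-set method releases nodes from the obstacle only layer by layer, and iteration counts of order $\sqrt n$ are observed in two dimensions. For the unilateral problem arising in $\ell_1$-regularized PageRank, bounds of order $\sqrt\kappa$ up to logarithms, with $\kappa$ the condition number, were recently obtained for approximate solutions [9], [18]. For (2), $\sqrt\kappa$ is again of order $\sqrt n$. These results rest on monotone iterates and nested index sets. In the method of [12], the residual $u-z$ takes both signs, new pixels keep entering the active set, and nothing in the algorithm prevents a released pixel from returning. Other working-set rules for $\ell_1$-problems are analyzed in [7], [10], and a locally superlinear Newton method for regularized $L^1$-fitting is given in [8]. We know of no earlier polynomial bound for the exact termination of the method of [12].

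In this paper, we prove two bounds for that method, without modifying it. For a Stieltjes stiffness matrix and arbitrary data, the minimizer is reached within $n+1$ iterations (Theorem 3.1). This cannot be improved for any irreducible such matrix (Example 4.1). Our main result concerns data of the form (1) with noise of bounded density. On the uniform grid of the unit square, the number of iterations is then, with high probability, at most

$$2^{O(\sqrt{\log n})}=n^{o(1)},$$

provided that $\beta$ and the density bound are fixed and $\|z\|_\infty$ is polynomially bounded in $n$ (Theorems 3.2 and 3.3). No regularity of $z^*$ is needed, and the initialization may depend on the noise. As in [12, Theorem 3.1], the reduced problems are solved exactly, and we count outer iterations.

The second result is a smoothed analysis in the sense of [17]; see [14] for a polynomial bound of this kind for the Lasso path. We borrow two ideas from that area: union bounds over short windows of consecutive steps, as used for local Max-Cut [1], [6], and an isolation estimate in the spirit of [2]. Jacobian determinants enter the probability of an exact $L^1$-fit already in [13]. The new ingredients are an estimate which holds jointly for exact fits in different reduced problems (Lemma 3.2), and a counting argument which controls returning pixels (Lemmas 3.3 and 3.4).

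Section 2 fixes the discrete problem and the noise model. Section 3 recalls the algorithm and proves the iteration bounds. Section 4 constructs worst-case data and applies the bounds to the test problem of [12].

## 2. Notations and Basic Formulations

### 2.1. Discrete Problem

Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $|S|$ for the cardinality of $S\subset N$, $v_S$ and $B_{ST}$ for subvectors and submatrices, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. Inequalities between vectors or matrices are entrywise.

The discrete cost functional is

$$\mathcal J(u)=\frac\beta2u^TKu+\sum_{j\in N}m_j|u_j-z_j|, \tag{3}$$

where $K$ is the stiffness matrix and $M=\operatorname{diag}(m_j)$, $m_j>0$, is the lumped mass matrix. Its unique minimizer is denoted by $u^*$. Throughout, $K$ is a *Stieltjes matrix*, that is, symmetric positive definite with nonpositive off-diagonal entries. We set

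$$A=\beta K,\qquad G=A^{-1},\qquad g=\|A\|\max_jG_{jj}\ \ge 1 .$$

We use the following standard facts [3, Chapter 6]. A Stieltjes matrix has a nonnegative inverse, which is strictly positive if the matrix is irreducible. If a square matrix $B$ has nonpositive off-diagonal entries and $By>0$ for some $y>0$, then $\det B>0$ and $B^{-1}\ge0$.

For $S\subset N$, let $u^S$ be the minimizer of $\mathcal J$ subject to $u_S=z_S$. Thus $u^\emptyset=u^*$. By convexity, $u=u^S$ holds if and only if the multiplier $\lambda=-M^{-1}Au$ satisfies

$$u_j=z_j\quad(j\in S),\qquad \lambda_i\in\operatorname{Sign}(u_i-z_i)\quad(i\notin S), \tag{4}$$

where $\operatorname{Sign}(t)=\{t/|t|\}$ for $t\ne0$ and $\operatorname{Sign}(0)=[-1,1]$; cf. [12, Lemma 3.1]. The *contact set*

$$\mathcal C(S)=\{j\in N\setminus S:\ u^S_j=z_j\}$$

consists of the pixels which are fitted exactly without being constrained.

By the *uniform grid* we mean the discretization used in the experiments of [12]. Here $\Omega=(0,1)^2$, $h=1/(n_1+1)$, $n=n_1^2$, $m_j=h^2$, and $K$ is the five-point matrix with entries $4$ and $-1$. This is an irreducible Stieltjes matrix with $\|K\|\le8$. Its orthonormal sine eigenvectors have entries of modulus at most $2h$, and its eigenvalues are

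$$4\sin^2(p\pi h/2)+4\sin^2(q\pi h/2)\ge4h^2(p^2+q^2),\qquad 1\le p,q\le n_1 .$$

Consequently,

$$(K^{-1})_{jj}\le\sum_{p,q=1}^{n_1}\frac1{p^2+q^2}\le\sum_{p=1}^{n_1}\frac{\pi}{2p}\le\frac\pi2(1+\ln n_1). \tag{5}$$

### 2.2. Noise Model

For random data, we make the following assumption.

**Assumption (N):** *For each $j\in N$, the conditional distribution of $z_j$, given all other components of $z$, has a density bounded by $\rho$.*

This holds in (1), for any fixed $z^*$, if the $\eta_j$ are independent with densities bounded by $\rho$. They need not be identically distributed, symmetric or integrable.

Under (N), the distribution of $z_j$ given only some of the other components is a mixture of such conditional distributions, so its density is also bounded by $\rho$. Successive conditioning therefore gives

$$\mathbb P\big(z_T\in E\mid z_{N\setminus T}\big)\le\rho^{|T|}\operatorname{vol}(E) \tag{6}$$

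for $T\subset N$ and Borel sets $E\subset\mathbb R^T$, which may depend measurably on $z_{N\setminus T}$. We put

$$p_j=2\rho\, m_jG_{jj},\qquad \mu=\sum_{j\in N}p_j .$$

On the uniform grid, (5) and $nh^2<1$ yield

$$g\le4\pi(1+\ln n_1),\qquad \mu\le\frac{\pi\rho}{\beta}(1+\ln n_1). \tag{7}$$

## 3. Algorithm and Convergence

We begin by recalling Algorithm 1 of [12] in our notation.

**Algorithm 1: Basic Active-Set Method**

*Step $0^o$.* Take any $(u^0,\lambda^0)\in\mathbb R^n\times\mathbb R^n$ and $c>0$. Put $k=0$.

*Step $1^o$.* Form $J^k=\{j\in N:|\lambda_j^k+c(u^k_j-z_j)|\le1\}$. If $k>1$ and $J^k=J^{k-1}$, return $u^k$.

*Step $2^o$.* Compute $u^{k+1}=u^{J^k}$ and $\lambda^{k+1}=-M^{-1}Au^{k+1}$.

*Step $3^o$.* Increase $k$ by one and repeat from Step $1^o$.

For the analysis, we ignore the stopping test, so that the iterates are defined for all $k$. We set

$$k^*=\min\{k\ge1:\ u^k=u^*\}$$

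and denote by $k_{\max}(z)$ the largest value of $k^*$ over all choices of $(u^0,\lambda^0)$ and $c$. Our arguments follow the sets of *released pixels*

$$V^k=\{j\in N:\ |\lambda^k_j|>1\},\qquad k\ge1 .$$

**Proposition 3.1:** *For every $k\ge1$, we have*

$$u^k=u^{V^k}\qquad\text{and}\qquad V^{k+1}\subset J^k=\mathcal C(V^k). \tag{8}$$

*Moreover, $u^k=u^*$ if and only if $V^k=\emptyset$. The algorithm returns $u^*$, and it does so at the latest for $k=k^*+1$.*

*Proof:* By (4) with $S=J^{k-1}$, we have $V^k\subset J^{k-1}$. On $J^{k-1}\setminus V^k$, we have $u^k_j=z_j$ and $|\lambda_j^k|\le1$. Hence (4) also holds with $S=V^k$, which gives $u^k=u^{V^k}$.

If $u^k_j\ne z_j$, then $\lambda^k_j$ is the sign of $u^k_j-z_j$, and so $j\notin J^k$. If $u^k_j=z_j$, then $j\in J^k$ exactly when $j\notin V^k$. This proves (8). The criterion for $u^k=u^*$ follows from (4) with $S=\emptyset$.

If $J^k=J^{k-1}$, then $V^k\subset J^{k-1}\setminus J^k$ is empty, so the returned vector is $u^*$. If $u^k=u^*$, then $u^*$ is feasible in Step $2^o$. Hence $u^{k+1}=u^*$ and $J^{k+1}=J^k$. □

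### 3.1. Convergence Analysis for Arbitrary Data

Let $\Delta_k=\mathcal J(u^k)-\mathcal J(u^*)$. The next lemma adapts the usual proof of linear convergence for proximal gradient methods (see, e.g., [11]). Because the relevant subgradient is supported on $V^k$, the condition number can be replaced by $g|V^k|$.

**Lemma 3.1:** *If $k\ge1$ and $V^k\neq\emptyset$, then*

$$\Delta_{k+1}\le\Big(1-\frac1{g|V^k|}\Big)\Delta_k .$$

*Proof:* Write $V=V^k$. Let $\hat\lambda$ be the projection of $\lambda^k$ onto $[-1,1]^n$, and put $\xi=M(\lambda^k-\hat\lambda)$. Then $\xi$ is supported on $V$, and $-\xi=Au^k+M\hat\lambda$ is a subgradient of $\mathcal J$ at $u^k$. With $x=u^*-u^k$, it follows that

$$\Delta_k\le\xi^Tx-\tfrac12x^TAx\le\tfrac12\xi^TG\xi\le\tfrac12\operatorname{tr}(G_{VV})\|\xi\|^2\le\frac{g|V|}{2\|A\|}\|\xi\|^2. \tag{9}$$

Since $V\cap J^k=\emptyset$, the vector $u^k+\tau\xi$ is feasible in Step $2^o$. For $j\in V$, we have $u^k_j=z_j$, the signs of $\xi_j$ and $\lambda_j^k$ agree, and $|\xi_j|=m_j(|\lambda_j^k|-1)$. Thus, for $\tau>0$,

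$$\mathcal J(u^k+\tau\xi)-\mathcal J(u^k)=\tau\sum_{j\in V}m_j(1-|\lambda^k_j|)|\xi_j|+\frac{\tau^2}2\xi^TA\xi\le\Big(-\tau+\frac{\tau^2}{2}\|A\|\Big)\|\xi\|^2 .$$

The choice $\tau=1/\|A\|$ gives $\Delta_k-\Delta_{k+1}\ge\|\xi\|^2/(2\|A\|)$. Together with (9), this proves the claim. □

A bound which is independent of the size of the data follows from a weighted maximum principle.

**Theorem 3.1:** *Let $K$ be a Stieltjes matrix, let $\beta>0$ and $z\in\mathbb R^n$, and let $n_+$ and $n_-$ be the numbers of indices with $u^*_j>z_j$ and $u^*_j<z_j$, respectively. Then*

$$k_{\max}(z)\le1+\max\{n_+,n_-\}\le n+1 .$$

*Proof:* Let $y=G\mathbf 1>0$, $x^k=u^k-u^*$ and

$$\theta_k=\max\Big\{0,\ \max_j x_j^k/y_j\Big\},\qquad k\ge1.$$

We first show that, if $\theta_k>0$, every index $j$ with $x_j^k=\theta_ky_j$ belongs to $V^k$. The vector $x^k-\theta_ky$ is nonpositive and vanishes at $j$. The sign pattern of $A$ gives $(A(x^k-\theta_ky))_j\ge0$. With $\lambda^*=-M^{-1}Au^*$, this means that

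$$m_j(\lambda^*_j-\lambda^k_j)=(Ax^k)_j\ge\theta_k>0 .$$

If $j\notin V^k$, then $\lambda_j^k\in\operatorname{Sign}(u^k_j-z_j)$ and $\lambda_j^*\in\operatorname{Sign}(u^*_j-z_j)$. Since $u_j^k>u_j^*$, we would obtain $\lambda_j^k\ge\lambda_j^*$, a contradiction. Hence $j\in V^k$. In particular,

$$\theta_k=(z_j-u_j^*)/y_j\quad\text{for some $j$ with }u_j^*<z_j. \tag{10}$$

Now suppose that $\theta_{k+1}>0$ is attained at $j$. Then $j\in V^{k+1}\subset\mathcal C(V^k)$, so that $u_j^k=z_j=u_j^{k+1}$ and $j\notin V^k$. Therefore $\theta_k\ge x^k_j/y_j=\theta_{k+1}$, and equality is excluded by the preceding paragraph.

Thus $\theta_k>0$ implies $\theta_1>\dots>\theta_k>0$, and (10) gives $k\le n_-$. In other words, $u^k\le u^*$ for all $k>n_-$. Changing the signs of $z$, $u$ and $\lambda$ shows that $u^k\ge u^*$ for all $k>n_+$. □

### 3.2. Convergence Analysis for Noisy Data

By Lemma 3.1, an iteration can make little relative progress only if it releases many pixels. By (8), these pixels must have been fitted exactly by the previous iterate, which noise makes unlikely. The difficulty is that the previous index set depends on the same noise. We therefore prove an estimate which holds simultaneously for all sequences of index sets allowed by (8).

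#### 3.2.1. Probability of Contact

**Lemma 3.2:** *Assume (N). Fix $T\subset N$ and, for every $j\in T$, a set $S_j\subset N$. Then*

$$\mathbb P\big(j\in\mathcal C(S_j)\ \text{for all }j\in T\big)\le\prod_{j\in T}p_j .$$

*Proof:* We may assume that $T\neq\emptyset$ and that $j\notin S_j$ for all $j\in T$. Put $Q_j=S_j\cup\{j\}$. Fix $z_{N\setminus T}$ and define $\Phi:\mathbb R^T\to\mathbb R^T$ by

$$\Phi_j(z_T)=(Au^{Q_j})_j,\qquad j\in T .$$

If $j\in\mathcal C(S_j)$, then $u^{S_j}=u^{Q_j}$, and (4) gives $|\Phi_j|\le m_j$. By (6), it suffices to prove that

$$\operatorname{vol}(E)\le\prod_{j\in T}2m_jG_{jj},\qquad E=\{z_T:\ |\Phi_j(z_T)|\le m_j\ \text{for all } j\in T\}. \tag{11}$$

*(a) A class of matrices.* For nonempty $U\subset T$, let $\mathcal B_U$ be the set of matrices $B\in\mathbb R^{U\times U}$ with

$$B_{ji}\le0\quad(i\ne j),\qquad BG_{UU}\ge \mathrm{Id}\quad\text{entrywise}.$$

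This set is convex. For $B\in\mathcal B_U$, the positive vector $y=G_{UU}\mathbf 1$ satisfies $By\ge\mathbf 1$. Hence $\det B>0$ and $B^{-1}\ge0$. Multiplying $BG_{UU}\ge\mathrm{Id}$ by $B^{-1}$, we obtain $B^{-1}\le G_{UU}$.

Let $B'$ arise from $B$ by deleting row and column $j$. Then $B'\in\mathcal B_{U\setminus\{j\}}$, because only nonpositive terms are removed from the remaining entries of $BG_{UU}$. By Cramer's rule, $\det B'/\det B=(B^{-1})_{jj}\le G_{jj}$. Induction on $|U|$ gives

$$\det B\ge\prod_{j\in U}G_{jj}^{-1}\qquad\text{for all }B\in\mathcal B_U. \tag{12}$$

*(b) The derivatives of $\Phi$.* Fix $j\in T$. For a set $P\supset Q_j$ and signs $s\in\{-1,1\}^{N\setminus P}$, let $v(z)$ solve

$$v_P=z_P,\qquad (Av)_i=-m_is_i\quad(i\notin P).$$

The conditions $s_i(v_i-z_i)\ge0$ for $i\notin P$ and $|(Av)_i|\le m_i$ for $i\in P\setminus Q_j$ define a closed polyhedron of data $z$. By (4), $u^{Q_j}=v(z)$ on this polyhedron, and the finitely many polyhedra obtained in this way cover $\mathbb R^n$.

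The linear part $H$ of the affine map $v$ is given by $(Hx)_P=x_P$ and $(AHx)_i=0$ for $i\notin P$. With $R=N\setminus P$, we have $(Hx)_R=-A_{RR}^{-1}A_{RP}x_P$, so $H\ge0$. Let $b_i=(AHe_i)_j$ for $i\in N$. For $i\neq j$, the vector $He_i$ is nonnegative and vanishes at $j$. Hence $b_i\le0$.

Next, let $i\in T$ and $w=Ge_i-HGe_i$. Then $w_P=0$ and $(Aw)_R=(e_i)_R\ge0$, so $w\ge0$. As $w_j=0$, we get $(Aw)_j\le0$, that is, $\sum_{l\in N}b_lG_{li}\ge\delta_{ji}$. The terms with $l\notin T$ are nonpositive, and therefore

$$\sum_{l\in T}b_lG_{li}\ge\delta_{ji}\qquad(i\in T).$$

Thus $(b_l)_{l\in T}$ satisfies the conditions on row $j$ of a matrix in $\mathcal B_T$. Intersecting the polyhedra for the different $j\in T$, we cover $\mathbb R^T$ by finitely many closed polyhedra, on each of which $\Phi$ agrees with an affine map whose matrix lies in $\mathcal B_T$.

*(c) The volume.* The segment between two points $x,x'\in\mathbb R^T$ splits into finitely many pieces, each contained in one of these polyhedra. Hence $\Phi(x)-\Phi(x')=\bar B(x-x')$, where $\bar B$ is a convex combination of matrices in $\mathcal B_T$. By (a), $\bar B$ is nonsingular, so $\Phi$ is injective.

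Partition $E$ into finitely many Borel sets, each contained in one polyhedron. Their images under $\Phi$ are disjoint and lie in the box $\prod_{j\in T}[-m_j,m_j]$. By (12),

$$\operatorname{vol}(E)\prod_{j\in T}G_{jj}^{-1}\le\prod_{j\in T}2m_j,$$

which is (11). □

#### 3.2.2. Size of the Released Sets

From now on, let

$$\ell=\log_2n,\qquad r=\lceil2\sqrt\ell\,\rceil,\qquad t_0=31(1+\mu)\,2^{3\sqrt\ell},\qquad k_0=2+r\lceil \ell\rceil . \tag{13}$$

A sequence $(S_0,\dots,S_r)$ of subsets of $N$ is called a *chain* for $z$ if $S_i\subset\mathcal C(S_{i-1})$ for $i=1,\dots,r$. We call $z$ *regular* if every chain satisfies

$$|T|\le t_0+\frac r2|D|,\qquad\text{where}\quad T=S_1\cup\dots\cup S_r,\quad D=S_0\setminus T. \tag{14}$$

It will be essential that the right-hand side counts only those pixels of $S_0$ which do not return within the chain.

**Lemma 3.3:** *Under (N), $z$ is regular with probability at least $1-n^{-8}$.*

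*Proof:* Fix a sequence $(S_0,\dots,S_r)$. For each $j\in T$, choose $i(j)\ge1$ with $j\in S_{i(j)}$. If the sequence is a chain, then $j\in\mathcal C(S_{i(j)-1})$ for all $j\in T$. By Lemma 3.2, this has probability at most $\prod_{j\in T}p_j$.

We sum this bound over the sequences which violate (14) and have $|T|=t$. For these, $t>t_0$ and $|D|<2t/r$. A sequence is determined by $D$, by $T$, and by the sets $\{i:j\in S_i\}$ for $j\in T$. Since $4\ell\le r^2$, the number of choices of $D$ is at most

$$\sum_{0\le d\le2t/r}n^d\le2n^{2t/r}\le2\cdot2^{rt/2}.$$

For given $T$, there are at most $2^{(r+1)t}$ choices of the sets $\{i:j\in S_i\}$. Moreover,

$$\sum_{|T|=t}\ \prod_{j\in T}p_j\le\frac{\mu^t}{t!}\le\Big(\frac{\mathrm e\mu}t\Big)^t .$$

The probability that a violating chain with $|T|=t$ exists is therefore at most

$$2\Big(\frac{2^{3r/2+1}\mathrm e\mu}{t}\Big)^t\le2\cdot2^{-t}.$$

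Here we used $2^{3r/2+1}\mathrm e\le2^{5/2}\mathrm e\cdot2^{3\sqrt\ell}<15.5\cdot2^{3\sqrt\ell}$ and $t>t_0$. Since $t_0\ge10\ell$, the sum over $t>t_0$ is at most $4\cdot2^{-t_0}\le4n^{-10}\le n^{-8}$. □

**Lemma 3.4:** *If $z$ is regular, then, for every initialization, $|V^k|\le3t_0$ for all $k\ge k_0$.*

*Proof:* For $a\ge1$, put

$$T_a=V^{a+1}\cup\dots\cup V^{a+r},\qquad D_a=V^a\setminus T_a .$$

By (8), $(V^a,\dots,V^{a+r})$ is a chain. Hence $|T_a|\le t_0+\frac r2|D_a|$ for every $a\geq 1$.

The sets $D_{a+1},\dots,D_{a+r}$ are contained in $T_a$. They are also pairwise disjoint: for $1\le i<i'\le r$, we have $D_{a+i'}\subset V^{a+i'}\subset T_{a+i}$, whereas $D_{a+i}\cap T_{a+i}=\emptyset$. Consequently,

$$\frac1r\sum_{i=1}^r|T_{a+i}|\le t_0+\frac12\sum_{i=1}^r|D_{a+i}|\le t_0+\frac12|T_a| .$$

Starting with $a_0=1$, we can thus choose integers $a_s<a_{s+1}\le a_s+r$ such that $|T_{a_{s+1}}|\le t_0+\frac12|T_{a_s}|$. Then $|T_{a_s}|\le2t_0+2^{-s}n$, which is at most $3t_0$ for $s\ge\lceil\ell\rceil$.

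Finally, $a_{\lceil\ell\rceil}\le1+r\lceil\ell\rceil<k_0$. Every $k\ge k_0$ therefore satisfies $a_s<k\le a_{s+1}$ for some $s\ge\lceil\ell\rceil$, and then $V^k\subset T_{a_s}$. □

#### 3.2.3. Termination

Lemmas 3.1 and 3.4 give a linear rate. To pass from this rate to exact termination, we need a lower bound for

$$\delta=\min\{|u_j^*-z_j|:\ j\in N,\ u^*_j\ne z_j\},$$

where $\delta=\infty$ if $u^*=z$.

**Lemma 3.5:** *Under (N), $\mathbb P(\delta\le\tau)\le2\rho n\tau$ for every $\tau>0$.*

*Proof:* Fix $j$, and let $v^\pm$ minimize the functional obtained from (3) by replacing $m_j|u_j-z_j|$ with $\pm m_ju_j$. These two vectors do not depend on $z_j$. If $u_j^*>z_j$, the functional with the plus sign differs from $\mathcal J$ by a constant near $u^*$. By convexity, $u^*=v^+$. Likewise, $u_j^*<z_j$ implies $u^*=v^-$. Hence $0<|u^*_j-z_j|\le\tau$ forces

$$z_j\in[v_j^+-\tau,v_j^+)\cup(v_j^-,v_j^-+\tau].$$

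This event has probability at most $2\rho\tau$. Summation over $j$ completes the proof. □

We can now prove the main result.

**Theorem 3.2:** *Let $K$ be a Stieltjes matrix, assume (N), and let $0<\varepsilon<1$. With probability at least $1-\varepsilon-n^{-8}$,*

$$k_{\max}(z)\le9(\log_2n)^{3/2}+186\,g\,(1+\mu)\,2^{3\sqrt{\log_2n}}\,\ln\Big(1+\frac{2\sqrt g\,\rho\, n\|z\|}{\varepsilon}\Big). \tag{15}$$

*Proof:* By Lemmas 3.3 and 3.5, with the stated probability, $z$ is regular and $\delta>\varepsilon/(2\rho n)$. Fix such a $z$ and any initialization. Note that $k_0+1\le9\ell^{3/2}$. We may therefore assume that $k^*>k_0$. Put $k=k^*-1$.

Since $u^k=u^{V^k}\neq u^*$, the vector $u^*$ violates one of the constraints on $V^k$. Thus there is a $j\in V^k$ with $|u_j^k-u_j^*|=|z_j-u_j^*|\ge\delta$. Strong convexity and the Cauchy–Schwarz inequality give

$$\Delta_k\ge\frac12(u^k-u^*)^TA(u^k-u^*)\ge\frac{\delta^2}{2G_{jj}}\ge\frac{\|A\|\delta^2}{2g}.$$

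On the other hand, $z$ is feasible for every reduced problem, so $\Delta_1\le\mathcal J(z)\le\frac12\|A\|\|z\|^2$. By Lemmas 3.1 and 3.4,

$$\Delta_k\le\frac12\|A\|\|z\|^2\exp\Big(-\frac{k-k_0}{3gt_0}\Big).$$

Comparing the two estimates, we obtain $k-k_0\le6gt_0\ln(\sqrt g\|z\|/\delta)$. Inserting $t_0$ from (13) and the lower bound for $\delta$ gives (15). □

**Theorem 3.3:** *Consider the uniform grid and assume (N). There is an absolute constant $C$ such that, with probability at least $1-2n^{-8}$,*

$$k_{\max}(z)\le C\Big(1+\frac\rho\beta\Big)2^{4\sqrt{\log_2n}}\,\ln(2+\rho\|z\|_\infty). \tag{16}$$

*Moreover,*

$$\mathbb E\,k_{\max}(z)\le C\Big(1+\frac\rho\beta\Big)2^{4\sqrt{\log_2n}}\;\mathbb E\ln(2+\rho\|z\|_\infty). \tag{17}$$

*Proof:* Take $\varepsilon=n^{-8}$ in Theorem 3.2. By (7), $g(1+\mu)=O((1+\rho/\beta)\ell^2)$. Since $\|z\|\le\sqrt n\|z\|_\infty$, the last logarithm in (15) is $O(\ell\ln(2+\rho\|z\|_\infty))$. As $\ell^3=O(2^{\sqrt\ell})$, this proves (16).

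On the exceptional event, Theorem 3.1 gives $k_{\max}\le n+1$. This event therefore contributes at most $2n^{-8}(n+1)<1$ to the expectation, and (17) follows after enlarging $C$. □

**Remark 3.1:**

(i) The exceptional event depends only on $z$. Hence the bounds cover initializations which depend on the data, including the choice $u^0=z$, $\lambda^0=-M^{-1}Az$ made in [12].

(ii) Step $2^o$ is itself a nonsmooth problem. We do not estimate its cost, and we make no claim about the inexact implementation in [12, Algorithm 4].

(iii) The bound (15) is of asymptotic interest. For the image sizes tested in [12], it exceeds $n+1$.

(iv) The superpolylogarithmic factor in (15) comes from counting the $2^{r+1}$ possible patterns of return of a pixel in Lemma 3.3. We do not know whether it can be replaced by a power of $\log n$.

## 4. Examples

In this section, we show that Theorem 3.1 is sharp, and we apply Theorem 3.3 to concrete noisy data.

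### 4.1. Analytic Example

The following construction makes the algorithm release exactly one pixel in each iteration. Behaviour of this kind is known for one-dimensional obstacle problems [16].

**Example 4.1:** Let $K$ be any irreducible Stieltjes matrix, and let $M$ and $\beta>0$ be arbitrary. We construct data with $k_{\max}(z)=n+1$.

Number the indices so that every set $N_k=\{1,\dots,k\}$ is connected in the graph of $K$, and put $N_0=\emptyset$. Starting with $\tau_1>0$, define vectors $d^k$ supported on $N_k$, for $1\le k\le n$, and numbers $\tau_{k+1}$, for $k<n$, by

$$(Ad^k)_i=\tau_k\delta_{ik}\quad(i\in N_k),\qquad \tau_{k+1}=-(Ad^k)_{k+1}.$$

The matrix $A_{N_kN_k}$ has a strictly positive inverse, and $k+1$ has a neighbour in $N_k$. By induction, $d^k>0$ on $N_k$ and $\tau_{k}>0$ for all $k$.

Let $w^0=0$ and $w^k=d^1+\dots+d^k$. Define $b_j=(Aw^j)_j$ and $s^k=b-Aw^k$. Then

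$$s_j^k=0\quad(j\le k),\qquad s^k_{k+1}=\tau_{k+1}>0,\qquad s_j^k=\sum_{i=k+1}^{j-2}(Ad^i)_j\le0\quad(j\ge k+2).$$

In the last formula we used $(Ad^{j-1})_j+(Ad^j)_j=0$. All these quantities are proportional to $\tau_1$. We choose $\tau_1$ so small that $s_j^k\ge-2m_j$ for all $j$ and $k$, and set

$$z=-G(b+M\mathbf 1).$$

The multiplier of $z+w^k$ has the components $1+s_j^k/m_j$. They equal $1$ on $N_k$, where $w^k>0$. They exceed $1$ at $j=k+1$ and lie in $[-1,1]$ for $j\ge k+2$. By (4), $z+w^k=u^{N\setminus N_k}$, and for $k<n$ this iterate produces the active set $N\setminus N_{k+1}$. In particular, $u^*=z+w^n$.

With $(u^0,\lambda^0)=(z,0)$, we have $J^0=N$ and $u^{k+1}=z+w^k$ for $0\le k\le n$. Hence $k^*=n+1$. With the initialization of [12], we have $J^0=N\setminus\{1\}$ and $k^*=n$.

### 4.2. Noisy Images

We now work on the uniform grid, with $\beta>0$ and $\sigma>0$ fixed.

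First, consider the data of Example 4.1. Comparison with the grid values of $x(1-x)/2$ shows that $0\le K^{-1}M\mathbf 1\le\frac18\mathbf 1$. For small $\tau_1$, these data are therefore bounded by $1/(4\beta)$, independently of $n$. If independent Gaussian noise of standard deviation $\sigma$ is added, (17) shows that the iteration count drops from $n+1$ to $n^{o(1)}$ in expectation.

Second, consider the test problem of [12, Example 4.1]. There, a true image with $\|z^*\|_\infty\le3/2$ is perturbed by uniform noise on $[-2,2]$ at a random set of outlier positions, made up of points, lines and balls. The remaining pixels carry Gaussian noise of standard deviation $\sigma$. Given the outlier positions, the pixel values are independent, with densities bounded by

$$\rho=\max\Big\{\frac14,\ \frac1{\sigma\sqrt{2\pi}}\Big\}.$$

Averaging over the positions preserves the bound on the conditional densities, so (N) holds. Moreover, $\mathbb E\|z\|_\infty\le\frac72+\sigma\sqrt{2\ln(2n)}$. By (17) and Jensen's inequality,

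$$\mathbb E\,k_{\max}(z)=O\big(2^{4\sqrt{\log_2n}}\ln\ln n\big)\qquad(n\to\infty),$$

uniformly in the number and the geometry of the outliers.
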